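# Accuracy of the chi-squared approximation for the generalized edge-count statistic on sparse and dense graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized edge-count test compares two samples through a similarity graph and is calibrated by the $\chi_2^2$ distribution. Zhu and Chen (2024) established this limit under the permutation null distribution for a large class of graphs, without a rate. We prove a finite-sample bound for arbitrary graphs in terms of a quantity $\delta$ that tends to zero under their conditions. The normal approximation to a component of the statistic can have an error of order $\delta$. The error of the $\chi_2^2$ approximation is nevertheless always $O(\delta^{4/3})$. It is $O(\delta^{3/2})$ when the centered adjacency matrix has a large enough Frobenius norm, and this exponent is optimal. The bound controls relative error, and it determines how far into the tail the $\chi_2^2$ $p$-value is valid. An explicit correction extends the guaranteed range of thresholds from $o(\delta^{-2/3})$ to $o(\delta^{-1})$.

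## 1. Introduction

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent samples from $F_X$ and $F_Y$, and suppose that we wish to test $H_0:F_X=F_Y$. Graph-based tests go back to Friedman and Rafsky (1979). They join similar observations by edges and count the edges that stay within a sample. Only a notion of similarity is needed, so they apply to high-dimensional and non-Euclidean data. Their $p$-values are usually read from a limiting distribution. This paper concerns the error made in doing so.

### 1.1. A review of the generalized edge-count test

Let $G$ be a simple undirected graph on the $N=m+n$ pooled observations, with $|G|$ edges, degrees $|G_i|$ and $N_{sq}$ four-cycles. Put $\tilde d_i=|G_i|-2|G|/N$ and $V_G=\sum_i\tilde d_i^2$. Under the permutation null distribution, indicated by the subscript $\mathrm P$, the graph is fixed and sample X is a uniformly chosen set of $m$ nodes.

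Let $R_1$ and $R_2$ count the edges within sample X and within sample Y. The statistic $S$ of Chen and Friedman (2017) is the squared Mahalanobis distance of $(R_1,R_2)$ from its permutation mean. Chu and Chen (2019) showed that

$$S=Z_w^2+Z_{\rm diff}^2,\tag{1}$$

where $Z_w$ and $Z_{\rm diff}$ are the standardized versions of

$$R_w=\frac{(n-1)R_1+(m-1)R_2}{N-2},\qquad R_{\rm diff}=R_1-R_2 .$$

We always assume that both variances are positive.

### 1.2. Limitations of existing theorems

Theorem 1 of Zhu and Chen (2024) states that $S$ converges in distribution to $\chi_2^2$ if $m/N$ has a limit in $(0,1)$ and the following conditions hold.

- **C.1** $\sum_i|G_i|^2=o(|G|^{3/2})$ and $N_{sq}=o(|G|^2)$.
- **C.2** $\sum_i|\tilde d_i|^3=o(V_G^{3/2})$, $\sum_i\tilde d_i^3=o(V_G|G|^{1/2})$ and $\sum_i\sum_{j\ne k}\tilde d_j\tilde d_k=o(|G|V_G)$, where $j,k$ range over the neighbors of $i$.

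This theorem gives no rate under the permutation null distribution. It also does not justify small $p$-values, for which the relative error matters.

Related work treats mainly one statistic at a time. For independent labels, Bhattacharya, Diaconis and Mukherjee (2017), Bhattacharya et al. (2022) and Athreya et al. (2026) characterized the asymptotic normality of edge counts and of quadratic forms on graphs. Fang (2015) gave an error bound for monochromatic edges. Fang and Koike (2023) proved Cramér-type moderate deviations for a quadratic form in bounded independent variables. For random permutations, Liu, Shao and Xu (2026) proved a Cramér-type theorem for one double-indexed statistic, with error $(1+x^3)N^{-1/2}$ in regular cases. Balister et al. (2025) obtained a local limit theorem for $R_1$ when the graph itself is random.

Normal approximation bounds cannot in general have smaller order than $N^{-1/2}$ for graphs of bounded degree, because edge counts are integers. For sums of i.i.d. vectors, however, centered balls are known to behave better. Esseen (1945) obtained the rate $N^{-2/3}$ in the plane. Fang, Liu and Shao (2023), refining von Bahr (1967), obtained the relative error $(1+x^3)N^{-2/3}+x^6/N$ at radius $x\le cN^{1/6}$. These are the closest precedents for our result. They do not apply to $S$, since $Z_w$ is a degenerate quadratic form in dependent labels.

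### 1.3. Our contribution

We replace the limit theorem of Zhu and Chen by a bound on the relative error that holds for every graph. It gives their theorem under weaker conditions, a rate of smaller order than the Berry–Esseen rate, and a criterion for the validity of small $\chi_2^2$ $p$-values. To our knowledge, neither such a rate nor such a criterion was previously available for $S$.

Section 2 states the results, and Section 3 discusses their conditions and their sharpness. Section 4 proves the main theorem. The remaining proofs are in Section 5.

## 2. Error bounds under sparse and dense graphs

Fix $r\in(0,1/2]$ and assume throughout that $r\le p\le1-r$, where $p=m/N$ and $q=1-p$. The letters $c,C$ denote positive constants that depend only on $r$ and may change from line to line. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

Let $A$ be the adjacency matrix of $G$. Define the centered adjacency matrix $B$ by $B_{ii}=0$ and

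$$B_{ij}=A_{ij}-\beta_i-\beta_j\quad(i\neq j),\qquad \beta_i=\frac{|G_i|}{N-2}-\frac{|G|}{(N-1)(N-2)}.\tag{2}$$

Its rows sum to zero. Our bounds involve

$$\delta=\frac{\|B\|}{\|B\|_F}+\frac{\max_i|\tilde d_i|}{\sqrt{V_G}},\qquad \varepsilon=\delta^{3/2}+\Big(\frac{\delta}{\|B\|_F}\Big)^{2/3}.\tag{3}$$

We show in Section 4.1 that

$$\|B\|_F\ge 1/(4\delta),\qquad\text{and hence}\qquad \varepsilon\le4\delta^{4/3}.\tag{4}$$

Put $b=\sqrt2B/\|B\|_F$, $a_i=\tilde d_i/\sqrt{V_G}$ and $\gamma=(q-p)/\sqrt{pq}$. For a unit vector $\omega\in\mathbb R^2$, define

$$\kappa_\omega=\omega_1^3\Big(\operatorname{tr}b^3+\gamma^2\sum_{i<j}b_{ij}^3\Big)+3\gamma\omega_1^2\omega_2\sum_{i,j}a_ib_{ij}^2+3\omega_1\omega_2^2\,a^Tba+\gamma\omega_2^3\sum_ia_i^3 .\tag{5}$$

Each coefficient is $O(\delta)$, so $\kappa_*:=\max_\omega|\kappa_\omega|\le C\delta$. Let $\langle\cdot\rangle$ denote the average over $\omega$ on the unit circle, and put

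$$\Psi(s)=\big\langle\exp(\kappa_\omega s^{3/2}/6)\big\rangle=\big\langle\cosh(\kappa_\omega s^{3/2}/6)\big\rangle\ge1 .$$

### 2.1. Relative error

**Theorem 1.** *For every graph and all $0\le s\le c/\delta$,*

$$\left|\frac{\mathsf P_{\rm P}(S>s)}{e^{-s/2}\,\Psi(s)}-1\right|\le C\big\{\varepsilon(1+s)^{5/4}+\delta^2s^2\big\}.\tag{6}$$

### 2.2. The chi-squared approximation

Recall that $\mathsf P(\chi_2^2>s)=e^{-s/2}$.

**Corollary 2.** *For every graph,*

$$\sup_{s\ge0}\big|\mathsf P_{\rm P}(S>s)-e^{-s/2}\big|\le C\varepsilon .$$

*The bound is always $O(\delta^{4/3})$, and it is $O(\delta^{3/2})$ if $\|B\|_F\ge\delta^{-5/4}$.*

**Corollary 3.** *Consider a sequence of graphs with $\delta\to0$ and thresholds $s=o(1/\delta)$. Then $\mathsf P_{\rm P}(S>s)\sim e^{-s/2}\Psi(s)$. Moreover,*

$$\mathsf P_{\rm P}(S>s)\sim e^{-s/2}\quad\text{if and only if}\quad\kappa_*s^{3/2}\to0 .$$

*In particular, this holds whenever $s=o(\delta^{-2/3})$.*

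**Remark 4.** Since $\Psi\ge1$, the $\chi_2^2$ $p$-value can fail in this range only by being too small. Multiplying it by $\Psi(S)$ repairs it. This requires the four coefficients in (5) and one integral over the circle. Skewness corrections for one-dimensional graph-based scan statistics were used by Chen and Zhang (2015).

### 2.3. Comments on the proof

As Zhu and Chen did, we start from independent labels and condition on the sample size. We carry out the conditioning by the Fourier formula of Erdős and Rényi (1959). At low frequencies we use a differential equation in the manner of Tikhomirov (1980), taken to second order and to complex arguments.

At high frequencies the characteristic function returns to modulus one, and we follow Esseen's idea of bounding the area occupied by its peaks. The main task is to locate these peaks for an arbitrary graph. We use the symmetrization of Götze (1979), followed by a comparison with sparser variables of the kind used by Kahn, Komlós and Szemerédi (1995).

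## 3. Discussions on the new bound

### 3.1. A comparison to the conditions of Zhu and Chen

Condition C.1 and the first requirement of C.2 imply $\delta\to0$. Indeed, that requirement gives $\max_i|\tilde d_i|=o(\sqrt{V_G})$. From (2), the inequality $\sum_i|G_i|^2\ge4|G|^2/N$ and C.1,

$$\|A-B\|_F^2\le4N\sum_i\beta_i^2\le\frac CN\sum_i|G_i|^2=o(|G|),$$

$$\|A\|^4\le\operatorname{tr}A^4=8N_{sq}+2\sum_i|G_i|^2-2|G|=o(|G|^2).$$

Since $\|A\|_F^2=2|G|$, it follows that $\|B\|/\|B\|_F\to0$. Thus Corollary 2 contains their Theorem 1, and the last two requirements of C.2 are not needed.

Condition C.1 also forces $|G|=o(N^2)$, whereas $\delta\to0$ does not. For example, the Erdős–Rényi graph with edge probability $1/2$ has $\delta=O(\sqrt{\log N/N})$ with probability tending to one.

### 3.2. How far is the bound from being optimal?

**Proposition 5.** *Let $k$ be even, let $G$ consist of $k$ disjoint paths with $k$ nodes each, and let $m=n$. For large $k$ we have $\delta\asymp k^{-1/2}$, $\|B\|_F\ge\delta^{-5/4}$ and*

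$$\sup_{s\ge0}\big|\mathsf P_{\rm P}(S>s)-e^{-s/2}\big|\asymp\delta^{3/2}.$$

The exponent $3/2$ therefore cannot be improved. In this example $R_{\rm diff}$ is an integer with variance of order $k$, so the Kolmogorov distance of $Z_{\rm diff}$ from the normal law is at least $c\delta$.

When $\|B\|_F=o(\delta^{-5/4})$, we do not determine the best exponent. For bounded degrees with $V_G\asymp N$, the question resembles that of counting lattice points in an ellipse, and our rate $N^{-2/3}$ is Esseen's rate for i.i.d. sums.

### 3.3. What does a denser graph cost?

**Corollary 6.** *Let $1\le K=o(N)$. Suppose that $\max_i|G_i|=O(K)$ and that $|G|$ and $V_G$ are at least of order $NK$. Then*

$$\sup_{s\ge0}\big|\mathsf P_{\rm P}(S>s)-e^{-s/2}\big|=O\big(N^{-2/3}+(K/N)^{3/4}\big).$$

*Suppose also that the number of triangles has order $NK^2$. Then, among thresholds $s=o(\sqrt{N/K})$, we have $\mathsf P_{\rm P}(S>s)\sim e^{-s/2}$ if and only if $s=o((N/K)^{1/3})$.*

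The bound keeps the order $N^{-2/3}$ up to $K=N^{1/9}$, while the range of valid $\chi_2^2$ tails shrinks as $K$ grows. The $K$-nearest neighbor graph in a fixed dimension, without ties, satisfies the assumptions on the maximum degree and on $|G|$. The other two are assumptions on the observed graph.

All the assumptions hold for a disjoint union of equally many cliques of sizes $K+2$ and $2K+4$. There $\delta\asymp\sqrt{K/N}$, so the range $o(\delta^{-2/3})$ in Corollary 3 is sharp.

## 4. Proof of Theorem 1

We may assume that $\delta$ is smaller than any given constant $\delta_0(r)$. Otherwise, taking $c\le\delta_0$ leaves only $s\le1$, where (6) is trivial for large $C$. Since $\delta\ge\max_i|a_i|\ge N^{-1/2}$, the number $N$ is large and $1/N\le\delta^2$.

For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_4$ the $\ell^4$ norm. The dot product is bilinear, also for complex vectors. We write $\mathrm i=\sqrt{-1}$.

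### 4.1. Reduction to independent labels

We first prove (4). For distinct $i,j,k,l$, the number $B_{ij}-B_{kj}-B_{il}+B_{kl}$ is an integer. If all entries of $B$ were smaller than $1/4$ in modulus, it would vanish, so $B_{ij}-B_{kj}$ would not depend on $j\notin\{i,k\}$. Its sum over these $j$ is zero. Each column of $B$ would then be constant off the diagonal, and so $B=0$. This is excluded, because $R_w$ would be constant by the identities below. Hence $\delta\|B\|_F\ge\|B\|\ge1/4$.

Let $g_i$ be the indicator that node $i$ belongs to sample X, and let $\xi_i=(g_i-p)/\sqrt{pq}$. Then $\xi_i^2=1+\gamma\xi_i$. With $a^0=N^{-1/2}\mathbf 1$, put

$$W=(W_1,W_2,W_3)=\big(\tfrac12\xi^Tb\xi,\ a\cdot\xi,\ a^0\cdot\xi\big),\qquad U=(W_1,W_2).$$

Under the bootstrap null distribution the $g_i$ are independent Bernoulli$(p)$ variables. We write $\mathsf E$ and $\|\cdot\|_{(k)}$ for its expectation and its $L^k$ norm. We shall often use

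$$\|b\|\le\sqrt2\delta,\qquad\|b\|_F^2=2,\qquad (b^2)_{ii}\le2\delta^2,\qquad\sum_i(b^2)_{ii}^2\le4\delta^2 .\tag{7}$$

Expanding the products shows that $W$ has mean zero and identity covariance, and that $\mathsf E(\omega\cdot U)^3=\kappa_\omega$. Since $ba^0=0$ and $a\cdot a^0=0$, the only third moments involving $W_3$ that can be nonzero are

$$\mathsf EW_1^2W_3=2\gamma/\sqrt N,\qquad \mathsf EW_2^2W_3=\mathsf EW_3^3=\gamma/\sqrt N .$$

Thus all third moments of $W$ are $O(\delta)$.

Let $\sigma=pq\|B\|_F/\sqrt2$, so that $\sigma\ge c/\delta$ by (4). As $B$ has zero row sums, $\sigma W_1=\sum_{i<j}B_{ij}g_ig_j$. We also have

$$R_{\rm diff}=\sum_i|G_i|g_i-|G|,\qquad R_w=R_1-\frac{m-1}{N-2}R_{\rm diff}.$$

On the event $\sum_ig_i=m$, therefore, $R_w$ and $R_{\rm diff}$ differ by constants from $\sigma W_1$ and $\sqrt{pqV_G}\,W_2$. In particular, for some real number $\sigma'$,

$$R_1=\sigma W_1+\sigma'W_2+\text{constant}.\tag{8}$$

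The zero row sums also give $\mathsf E_{\rm P}U=0$ and

$$\mathsf{Var}_{\rm P}W_1=\frac{m(m-1)n(n-1)}{p^2q^2N(N-1)(N-2)(N-3)},\qquad\mathsf{Var}_{\rm P}W_2=\frac N{N-1}.$$

Both variances are $1+O(\delta^2)$. By (1),

$$(1-C\delta^2)|U|\le\sqrt S\le(1+C\delta^2)|U| .\tag{9}$$

Let $\sigma_0=\sqrt{Npq}$, so that $\sigma_0W_3=\sum_ig_i-m$. Fourier inversion and Stirling's formula give, for any function $F$ of the labels,

$$\mathsf E_{\rm P}F=\frac{1+O(\delta^2)}{\sqrt{2\pi}}\int_{-\pi\sigma_0}^{\pi\sigma_0}\mathsf E\big[Fe^{\mathrm iuW_3}\big]\,du .\tag{10}$$

We use three known inequalities.

**T.1** The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the probability that $|\xi^Tb\xi|>y$ by $2\exp(-c\min\{y^2/\|b\|_F^2,\ y/\|b\|\})$. Together with Hoeffding's inequality for $W_2$ and $W_3$, it gives

$$\mathsf Ee^{\lambda|W|}\le Ce^{C\lambda^2}\qquad(0\le\lambda\le c/\delta).\tag{11}$$

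**T.2** If $F$ is a convex $L$-Lipschitz function of $\xi$, then $\|F-\mathsf EF\|_{(k)}\le CL\sqrt k$ for $k\ge2$ (Talagrand, 1995).

**T.3** Let $F$ be a bounded function of finitely many independent variables, and let $F_j'$ be obtained by resampling the $j$th. Put $\mathcal V(F)=\sum_j\mathsf E'|F-F_j'|^2$, where $\mathsf E'$ averages over the resampled variable only. Then $\|F-\mathsf EF\|_{(k)}\le C\sqrt k\,\|\mathcal V(F)^{1/2}\|_{(k)}$ for $k\ge2$, with an absolute constant (Boucheron et al., 2005, Theorem 2).

### 4.2. The moment generating function

For $z\in\mathbb C^3$, let

$$M(z)=\mathsf Ee^{z\cdot W},\qquad Q(z)=\tfrac12z\cdot z+\tfrac16\mathsf E(z\cdot W)^3.$$

**Lemma 7.** *If $z=\theta+\mathrm it$ with $\theta,t\in\mathbb R^3$ and $|\theta|\le c\delta^{-1/2}$, then*

$$|M(z)-e^{Q(z)}|\le C\delta^2e^{Q(\theta)}\Big\{(1+|\theta|)^4e^{-|t|^2/4}+\frac{(1+|z|)^3}{1+|t|}\Big\}.$$

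*Proof.* Put $H=z\cdot W$ and $k=2+|\theta|^2\le1/\delta$. We have $M(\theta)\ge1$ by Jensen's inequality. The density $e^{\theta\cdot W}/M(\theta)$ thus has $L^1$ norm one and, by (11), $L^2$ norm at most $e^{Ck}$. By interpolation its $L^{k/(k-1)}$ norm is bounded. Hence, for any $F$,

$$\mathsf E|Fe^H|\le CM(\theta)\|F\|_{(k)}.\tag{12}$$

*Integration by parts.* Let $y_i=z_1(b\xi)_i+z_2a_i+z_3a_i^0$ be the coefficient of $\xi_i$ in $H$. Consider $F=\alpha\cdot\xi+\frac12\xi^TJ\xi$, where $J$ is symmetric with zero diagonal and the coefficients may be complex. Define

$$u(F)=\alpha+\tfrac12J\xi,\qquad\Gamma(F)=\sum_iu_i(F)y_i,\qquad\Theta(F)=\frac\gamma2\sum_iu_i(F)y_i^2 .$$

Then $F=\sum_i\xi_iu_i(F)$, and neither $u_i(F)$ nor $y_i$ depends on $\xi_i$. Averaging over $\xi_i$ gives

$$\mathsf E[FH]=\mathsf E\Gamma(F),\qquad\tfrac12\mathsf E[FH^2]=\mathsf E[\Gamma(F)H]+\mathsf E\Theta(F).\tag{13}$$

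For every complex number $y$,

$$|\mathsf E(\xi_i-y)e^{\xi_iy}|\le C|y|^2\mathsf E|e^{\xi_iy}|,\qquad|\mathsf E(\xi_i-y-\tfrac\gamma2y^2)e^{\xi_iy}|\le C|y|^3\mathsf E|e^{\xi_iy}| .\tag{14}$$

This follows from Taylor's formula if $|y|\le1$, and from the boundedness of $\xi_i$ otherwise.

Fix $l\in\{1,2,3\}$. The coefficients $(\alpha,J)$ of $W_l$ are $(0,b)$, $(a,0)$ or $(a^0,0)$. By (13), $\mathsf E\Gamma(W_l)=z_l$. From now on let $F=\Gamma(W_l)-z_l$. Using $\xi_i^2=1+\gamma\xi_i$, we can write $F=\alpha'\cdot\xi+\frac12\xi^TJ'\xi$. Here $J'$ is the off-diagonal part of $z_1Jb$, and

$$\alpha'=z_1b\alpha+\tfrac12J(z_2a+z_3a^0)+\tfrac12\gamma z_1\big((Jb)_{ii}\big)_i .$$

By (7), $|\alpha'|+\|J'\|_F\le C\delta|z|$ and $\|J'\|\le C\delta^2|z|$.

Put $\Xi=\Gamma(F)+\Theta(W_l)$. By (13), $z_l+\mathsf E\Xi=\partial_lQ(z)$. Let $v_i=|(b\xi)_i|+|a_i|+a_i^0$, so that $|u_i(W_l)|\le v_i$ and $|y_i|\le|z|v_i$. In $\partial_lM=\mathsf E[W_le^H]$, apply the second inequality of (14) to the $i$th term, conditionally on the other labels. Then apply the first inequality in the same way to $\mathsf E[Fe^H]$. This gives

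$$|\partial_lM-M\partial_lQ|\le C\,\mathsf E\Big[\big(|\Xi-\mathsf E\Xi|+|z|^3|v|_4^4+|z|^2|u(F)|\,|v|_4^2\big)|e^H|\Big].\tag{15}$$

*Moment bounds.* The functions $|v|$ and $|v|_4$ are convex and $C\delta$-Lipschitz in $\xi$, with $\mathsf E|v|^2\le C$ and $\mathsf E|v|_4^4\le C\delta^2$. The function $|u(F)|$ is convex and $C\delta^2|z|$-Lipschitz, with mean at most $C\delta|z|$. Since $k\le1/\delta$, T.2 yields

$$\big\||v|\big\|_{(4k)}\le C,\qquad\big\||v|_4\big\|_{(4k)}\le C\delta^{1/2},\qquad\big\||u(F)|\big\|_{(4k)}\le C\delta|z| .\tag{16}$$

Resampling $\xi_j$ changes $\Gamma(F)$ by at most

$$C\big\{|(J'y)_j|+|z|\,|(bu(F))_j|+|z|\,|(J'b)_{jj}|\big\}.$$

It changes $\Theta(W_l)$ by at most

$$C\Big\{|(bw)_j|+|z|^2\sum_ib_{ij}^2v_i+|z|^2\sum_i|b_{ij}|^3\Big\},$$

where $w_i=2z_1u_i(W_l)y_i+\frac12 1_{\{l=1\}}y_i^2$ satisfies $|w_i|\le3|z|^2v_i^2$. The symmetric matrix $(b_{ij}^2)$ has row sums, and hence operator norm, at most $2\delta^2$. Therefore

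$$\mathcal V(\Xi)^{1/2}\le C\big\{\delta^2|z|^2(1+|v|)+\delta|z|\,|u(F)|+\delta|z|^2|v|_4^2\big\}.$$

By T.3 and (16), $\|\Xi-\mathsf E\Xi\|_{(k)}\le C\sqrt k\,\delta^2|z|^2$. Combining this with (12), (15) and (16), we obtain

$$|\nabla M(z)-M(z)\nabla Q(z)|\le C\delta^2(1+|z|)^3M(\theta).\tag{17}$$

*Integration.* Along the real segment from $0$ to $\theta$, (17) gives

$$|\log M(\theta)-Q(\theta)|\le C\delta^2(1+|\theta|)^4\le C.$$

Next,

$$\operatorname{Re}Q(\theta+\mathrm it)-Q(\theta)=-\tfrac12|t|^2-\tfrac12\mathsf E[(\theta\cdot W)(t\cdot W)^2]\le-\tfrac14|t|^2,\tag{18}$$

and the middle expression is a quadratic form in $t$. Integrating the derivative of $Me^{-Q}$ from $\theta$ to $z$ therefore gives

$$|M(z)-M(\theta)e^{Q(z)-Q(\theta)}|\le C\delta^2(1+|z|)^3M(\theta)\,|t|\int_0^1e^{-(1-\lambda^2)|t|^2/4}d\lambda .$$

The product of $|t|$ and the integral is at most $C/(1+|t|)$. The lemma follows. ∎

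### 4.3. Oscillating expectations

For $h\in\mathbb R^N$, let

$$D(h)=pq\sum_j|e^{\mathrm ih_j}-1|^2=2pq\sum_j(1-\cos h_j).$$

The function $\sqrt D$ is even and subadditive.

**Lemma 8.** *Let $h\in\mathbb R^N$.*

*(a) For $z\in\mathbb C^3$ with $|z|\le c/\delta$, $\ |\mathsf Ee^{z\cdot W+\mathrm ih\cdot g}|\le Ce^{C|z|^2-cD(h)}$.*

*(b) For all real $t$, $\ |\mathsf Ee^{\mathrm itW_1+\mathrm ih\cdot g}|\le C(1+t^2)/(1+D(h))$.*

*Proof.* Write $D=D(h)$ and $k=\lfloor D/8\rfloor$. We have $e^{\mathrm ih_jg_j}=\alpha_j+\alpha_j'\xi_j$, where $|\alpha_j'|^2=1-|\alpha_j|^2=2pq(1-\cos h_j)$. Expand $e^{\mathrm ih\cdot g}$ in the orthonormal basis of multilinear monomials in $\xi$. Its part of degree at most $2k$ has squared norm at most

$$4^k\prod_j\big(|\alpha_j|^2+\tfrac12|\alpha_j'|^2\big)\le4^ke^{-D/2}\le e^{-D/4}.$$

So for any $F$ and any polynomial $\Pi$ of degree at most $2k$,

$$|\mathsf EFe^{\mathrm ih\cdot g}|\le e^{-D/8}\|\Pi\|_{(2)}+\mathsf E|F-\Pi| .$$

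For (a), take $F=e^H$ with $H=z\cdot W$, and $\Pi=\sum_{j\le k}H^j/j!$. Then $|\Pi|\le e^{|H|}$ and $|F-\Pi|\le2^{-k}e^{2|H|}$, so (11) applies.

For (b), take $F=e^{\mathrm itW_1}$ and let $\Pi$ be its part of degree at most $2k$. Let $\mathsf E_j$ denote averaging over $\xi_j$. The operator $\mathcal L=\sum_j(\mathrm{Id}-\mathsf E_j)$ multiplies each monomial by its degree. Hence $\|F-\Pi\|_{(2)}\le\|\mathcal LF\|_{(2)}/(2k+1)$. Taylor's formula gives

$$F-\mathsf E_jF=F\big\{\mathrm it\xi_j(b\xi)_j+O(t^2(b\xi)_j^2)\big\}.$$

Thus $|\mathcal LF|\le2|tW_1|+Ct^2|b\xi|^2$, and $\|\mathcal LF\|_{(2)}\le C(1+t^2)$ by (16). ∎

The next lemma gives decay well beyond the frequency $1/\delta$. It uses the fact that $A$ has entries $0$ and $1$.

**Lemma 9.** *For $0<|t|\le\pi\sigma$ and all $h\in\mathbb R^N$,*

$$|\mathsf Ee^{\mathrm itW_1+\mathrm ih\cdot g}|\le C\exp\big(-c\min\{t^2,(t\delta^2)^{-2}\}\big).$$

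*Proof.* Call a pair $(i,j)$ good if $|B_{ij}|\le7/4$. We claim that good pairs carry at least half of $\|B\|_F^2$. Passing to the complementary graph changes $B$ to $-B$, so for this claim we may assume $|G|\le N(N-1)/4$. Then $-0.26\le\beta_i\le1.02$, since $N$ is large.

Both nodes of a pair that is not good must therefore lie in $\mathcal U=\{i:\beta_i>0.7\}$. For distinct $i,j\in\mathcal U$ we have $-2.04\le B_{ij}\le-0.4$. Testing $B$ on the indicator of $\mathcal U$ gives $\|B\|\ge0.4(|\mathcal U|-1)$. Hence $\sum_{i,j\in\mathcal U}B_{ij}^2\le C\|B\|^2\le C\delta^2\|B\|_F^2$, which proves the claim. By averaging over random bipartitions, there is a set $I$ such that the good pairs in $I\times I^c$ carry at least $\|B\|_F^2/8$.

*Symmetrization and thinning.* Let $J$ be the $I\times I^c$ block of $(t/\sigma)B$. Put $w=|t|\|B\|_F/\sigma\asymp|t|$, so that $\|J\|_F\le w$ and $\|J\|\le w\delta$. Two applications of the Cauchy–Schwarz inequality remove the factors that depend only on the labels in $I$ or only on those in $I^c$. They give

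$$|\mathsf Ee^{\mathrm itW_1+\mathrm ih\cdot g}|^4\le\mathsf Ee^{\mathrm i\eta^TJ\eta'}.$$

Here the coordinates of $\eta$ and $\eta'$ are independent, equal to each of $\pm1$ with probability $pq$, and zero otherwise.

Replace $pq$ by $\lambda\le pq$ in the law of $\eta'$ only. The right side becomes

$$\mathsf E\prod_j\big\{1-2\lambda\big(1-\cos(J^T\eta)_j\big)\big\}.$$

The factors are nonnegative and decreasing in $\lambda\in[0,1/4]$, so the replacement can only increase the right side. Choose

$$\lambda=\frac{pq}{1+w^2\delta^2},\qquad\mu=\lambda w^2 .$$

Now averaging first over $\eta$, we get

$$|\mathsf Ee^{\mathrm itW_1+\mathrm ih\cdot g}|^4\le\mathsf Ee^{-2pqF},\qquad F=\sum_{i\in I}(1-\cos y_i),\quad y=J\eta' .\tag{19}$$

*The mean of $F$.* We have $\mathsf E\cos y_i\le\exp\{-2\lambda\sum_j(1-\cos J_{ij})\}$. The exponent has modulus at most $\lambda w^2\delta^2\le1$. Therefore $\mathsf EF\ge\lambda\sum_{i,j}(1-\cos J_{ij})$. For good pairs, $|J_{ij}|\le7\pi/4$ and so $1-\cos J_{ij}\ge cJ_{ij}^2$. Together with $F\le|y|^2/2$, this gives $c\mu\le\mathsf EF\le\mu$.

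*Concentration.* Let $s_j=\sum_iJ_{ij}^2\le w^2\delta^2$ and $F_0=\sum_js_j|\eta_j'|$, so that $\mathsf EF_0\le2\mu$. Given $\eta'$, resampling changes $\eta_j'$ with probability at most $|\eta_j'|+2\lambda$. It then changes $F$ by at most $2|\sum_iJ_{ij}\sin y_i|+2s_j$, and $F_0$ by at most $s_j$. Since $\sum_i\sin^2y_i\le2F$,

$$\mathcal V(F)+\mathcal V(F_0)\le Cw^2\delta^2(F+F_0+\mu).$$

Put $m_k=(\|F-\mathsf EF\|_{(k)}+\|F_0-\mathsf EF_0\|_{(k)})/\mu$. By T.3,

$$m_k\le C\sqrt{k\delta^2/\lambda}\,\sqrt{1+m_k}\qquad(k\ge2).$$

Take $k=c'\lambda/\delta^2$ with $c'$ small. If $k\ge2$, then $\|F-\mathsf EF\|_{(k)}\le\mathsf EF/(2e)$, and the event $F\le\mathsf EF/2$ has probability at most $e^{-k}$. If $k<2$, the bound $e^{2-k}$ is trivial. So the right side of (19) is at most $e^{-c\mu}+Ce^{-c\lambda/\delta^2}$.

Finally, $\mu\asymp\min\{t^2,\delta^{-2}\}$ and $\lambda/\delta^2\asymp\min\{\delta^{-2},(t\delta^2)^{-2}\}$. The number $\delta^{-2}$ is the geometric mean of $t^2$ and $(t\delta^2)^{-2}$, so it may be omitted from the minimum. ∎

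### 4.4. Return to the permutation null distribution

For $\zeta\in\mathbb C$ and $\mathbf t=(t_1,t_2)\in\mathbb R^2$, put

$$f_\omega(\zeta)=\mathsf E_{\rm P}e^{\zeta\omega\cdot U},\qquad Q_\omega(\zeta)=\frac{\zeta^2}2+\frac{\kappa_\omega\zeta^3}6,\qquad\phi(\mathbf t)=\mathsf E_{\rm P}e^{\mathrm i\mathbf t\cdot U}.$$

From now on $\theta$ and $t$ are real numbers. For $|u|\le\pi\sigma_0$ we have $D(u\mathbf 1/\sigma_0)\ge4u^2/\pi^2$. Lemma 8(a) thus gives

$$|M(\zeta\omega,\mathrm iu)|\le Ce^{C|\zeta|^2-cu^2}\qquad(|\zeta|\le c/\delta,\ |u|\le\pi\sigma_0).\tag{20}$$

By (10),

$$|f_\omega(\theta+\mathrm it)|\le f_\omega(\theta)\le Ce^{C\theta^2}\qquad(|\theta|\le c/\delta,\ t\in\mathbb R).\tag{21}$$

In the next two lemmas, $\Lambda$ is any number with $\delta^{-1/8}\le\Lambda\le\delta^{-1/2}$, and the constants do not depend on it. Note that $e^{-c\Lambda^2}=O(\delta^k)$ for each fixed $k$, and that $Q_\omega(\theta)\ge0$ for $|\theta|\le\delta^{-1/2}$.

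**Lemma 10.** *Fix $C_2\ge1$ and let $1\le\theta\le\min\{\Lambda,c\delta^{-1/2}\}$. Then $f_\omega(\theta)\le Ce^{Q_\omega(\theta)}$ and*

$$\int_{|t|\le C_2\Lambda}\big|f_\omega(\theta+\mathrm it)-e^{Q_\omega(\theta+\mathrm it)}\big|\,dt\le C\delta^2\Lambda^4e^{Q_\omega(\theta)},$$

*where $C$ may also depend on $C_2$.*

*Proof.* Let $\zeta=\theta+\mathrm it$ with $|t|\le C_2\Lambda$, and apply (10). By (20), the range $|u|>C_3\Lambda$ contributes $O(\delta^2)$ if $C_3$ is large enough. On the remaining range we use Lemma 7. The third moments in Section 4.1 give

$$Q(\zeta\omega,\mathrm iu)=Q_\omega(\zeta)-\frac{u^2}2+\nu(u),\qquad\nu(u)=\frac{\mathrm i\gamma}{6\sqrt N}\big\{3u\zeta^2(2\omega_1^2+\omega_2^2)-u^3\big\}.$$

The function $\nu$ is odd, $|\nu(u)|\le C\delta\Lambda^2(1+|u|)^3$ and $|\operatorname{Re}\nu(u)|\le C|u|$. Since $|\cosh\nu-1|\le|\nu|^2e^{|\operatorname{Re}\nu|}$,

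$$\frac1{\sqrt{2\pi}}\int_{|u|\le C_3\Lambda}e^{Q(\zeta\omega,\mathrm iu)}du=e^{Q_\omega(\zeta)}\{1+O(\delta^2\Lambda^4)\}.$$

With (18), it follows that

$$|f_\omega(\zeta)-e^{Q_\omega(\zeta)}|\le C\delta^2e^{Q_\omega(\theta)}\Big\{\Lambda^4e^{-t^2/4}+\Lambda^3\int_{|u|\le C_3\Lambda}\frac{du}{1+|t|+|u|}\Big\}.$$

Setting $t=0$ gives the first assertion, and integrating over $t$ gives the second. ∎

**Lemma 11.** *There are a continuous function $\rho:\mathbb R^2\to[0,\infty)$ and constants $0<c_1\le1\le C_1$, the constants depending only on $r$, with the following properties.*

*(a) $\rho(\mathbf t)\ge c_1|\mathbf t|$ for $|\mathbf t|\le c_1/\delta$.*

*(b) For $\lambda\ge c_1/\delta$ and $0<y\le\delta^{-1/2}$, the set $\{|\mathbf t|\le\lambda:\rho(\mathbf t)\le y\}$ has area at most $Cy^2\delta\lambda(1+\lambda/\sigma)$.*

*(c) Let $|t|\le1/(\Lambda\delta^2)$ and $\varrho=\min\{\rho(t\omega),\Lambda\}$. If $0<\theta\le\varrho/C_1$, then $|f_\omega(\theta+\mathrm it)|\le Ce^{-c\varrho^2}$.*

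*Proof.* Let $h(t,u)=ta/\sqrt{pq}+u\mathbf 1/\sigma_0$ and $\Delta(t)=\min_{u\in\mathbb R}D(h(t,u))^{1/2}$. The function $\Delta$ is even and subadditive, and $\Delta(t)\le|t|$. It is therefore 1-Lipschitz. For any $h$,

$$D(h)\ge\frac{pq}{4N}\sum_{j,k}|e^{\mathrm ih_j}-e^{\mathrm ih_k}|^2 .$$

Since $\max_j|a_j|\le\delta$ and $\sum_{j,k}(a_j-a_k)^2=2N$, this gives

$$\Delta(t)\ge c|t|\qquad(|t|\le c/\delta).\tag{22}$$

With $\sigma'$ as in (8), define

$$\rho(\mathbf t)=\min_{j\in\mathbb Z}\big\{|t_1-2\pi j\sigma|+\Delta(t_2-2\pi j\sigma')\big\}.$$

This function is 2-Lipschitz. Part (a) follows from (22) and $\sigma\ge c/\delta$.

For (b), at most $C(1+\lambda/\sigma)$ values of $j$ can contribute. Each confines $t_1$ to an interval of length $2y$. Divide the range of $t_2$ into at most $C\delta\lambda$ intervals of length $c/\delta$. If two points of one interval satisfy $\Delta(\,\cdot-2\pi j\sigma')\le y$, then their distance is at most $Cy$, by subadditivity and (22). This proves (b).

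For (c), we first bound $\phi$. Fix $t_2$ and let $u_0$ minimize $D(h(t_2,u))$. For $|u-u_0|\le\pi\sigma_0$, subadditivity gives

$$\frac2\pi|u-u_0|\le D\big((u-u_0)\mathbf 1/\sigma_0\big)^{1/2}\le2D(h(t_2,u))^{1/2}.$$

Hence $D(h(t_2,u))\ge c\{\Delta(t_2)^2+(u-u_0)^2\}$. The integrand of (10) is periodic, so we may center the integral at $u_0$. Lemma 8(a) then gives

$$|\phi(\mathbf t)|\le Ce^{Ct_1^2-c\Delta(t_2)^2}\qquad(|t_1|\le c/\delta).\tag{23}$$

We may instead bound the integrand by the smaller of the bounds in Lemmas 8(b) and 9. Since $\int_{\mathbb R}\min\{x,y/u^2\}du=4\sqrt{xy}$, this gives

$$|\phi(\mathbf t)|\le C(1+|t_1|)\exp\big(-c\min\{t_1^2,(t_1\delta^2)^{-2}\}\big)\qquad(|t_1|\le\pi\sigma).\tag{24}$$

Neither bound restricts $t_2$.

We now show that

$$|\phi(\mathbf t)|\le C\exp\big(-c\min\{\rho(\mathbf t),\Lambda\}^2\big)\qquad\big(|\mathbf t|\le2/(\Lambda\delta^2)\big).\tag{25}$$

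By (8) and the integrality of $R_1$, the function $|\phi|$ has period $2\pi(\sigma,\sigma')$. The same is true of $\rho$. We may therefore assume that $|t_1|\le\min\{\pi\sigma,2/(\Lambda\delta^2)\}$, with $t_2$ arbitrary. Put $y=\min\{\rho(\mathbf t),\Lambda\}$ and let $c'$ be small. If $|t_1|\le c'y$, then $\Delta(t_2)\ge y/2$ and (23) proves (25). Otherwise (24) bounds $|\phi|$ by

$$C(1+|t_1|)e^{-ct_1^2}+C\delta^{-2}e^{-c\Lambda^2},$$

which again proves (25).

Finally, consider $f_\omega$ on the half-disc $\{|\zeta-\mathrm it|\le c''\varrho,\ \operatorname{Re}\zeta\ge0\}$, where $c''\le1/4$. By (25) and the Lipschitz property, $|f_\omega|\le Ce^{-c\varrho^2}$ on the diameter. By (21), $|f_\omega|\le Ce^{C(c''\varrho)^2}$ on the arc. The constants in these two bounds do not depend on $c''$.

If $\theta\le c''\varrho/2$, the harmonic measure of the diameter at $\theta+\mathrm it$ is

$$1-\frac4\pi\arctan\frac{\theta}{c''\varrho}>\frac13.$$

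As $\log|f_\omega|$ is subharmonic,

$$\log|f_\omega(\theta+\mathrm it)|\le C-c\varrho^2/3+C(c''\varrho)^2 .$$

Taking $c''$ small and $C_1=2/c''$ proves (c). ∎

### 4.5. Inversion

Let $0\le s\le c/\delta$ and put

$$\theta=1+\sqrt s,\qquad\Lambda=C_1\theta+\delta^{-1/8},\qquad T=\frac1{\varepsilon\theta^{3/2}},\qquad\mathcal E=\varepsilon\theta^{5/2}+\delta^2\theta^4 .$$

For small $c$ we have $\Lambda\le\delta^{-1/2}$, and Lemma 10 applies with $C_2=1/c_1$. By (4), $\theta/T\le C\delta^{1/12}$ is small. Also $\theta/T+\delta^2\Lambda^4\le C\mathcal E$, and $\mathcal E$ is at most a constant times the right side of (6).

Let $Y$ be independent of the labels, with a fixed smooth rotation-invariant density supported in the unit disc. Put $V=U+Y/T$. The moment generating function $\mathcal K(\zeta)$ of $\omega\cdot Y$ does not depend on $\omega$. For $|\operatorname{Re}\zeta|\le1$ it satisfies

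$$|\mathcal K(\zeta)-1|\le C|\zeta|,\qquad|\mathcal K(\zeta)|\le C(1+|\zeta|)^{-11}.$$

Write $\Phi(x)=e^{-x^2/2}\Psi(x^2)$. It suffices to prove that

$$\mathsf P_{\rm P}(|V|>x)=\Phi(x)\{1+O(\mathcal E)\}\qquad(x>0,\ \theta-2\le x\le\theta).\tag{26}$$

Indeed, (9) and $\delta^2\theta\le1/T$ place $\mathsf P_{\rm P}(S>s)$ between the values of the left side at $x=\sqrt s\pm C/T$. Since $|(\log\Phi)'|\le C\theta$ on $[0,\theta]$, these shifts change $\Phi$ by a factor $1+O(\theta/T)$. If $\sqrt s-C/T\le0$, we use instead the upper bound one, which is then $\Phi(\sqrt s)\{1+O(1/T)\}$.

*An inversion formula.* Let $\Omega_x(y)=2y/\sqrt{y^2-x^2}$ for $y>x$, and $\Omega_x(y)=0$ otherwise. For $v\in\mathbb R^2$ with $|v|>x$, Abel's integral gives

$$\langle\Omega_x(\omega\cdot v)\rangle=\frac1\pi\int_x^{|v|}\frac{2y\,dy}{\sqrt{(y^2-x^2)(|v|^2-y^2)}}=1 .$$

The average is zero if $|v|\le x$. Let $\hat\Omega(\zeta)=\int\Omega_x(y)e^{-\zeta y}dy$, where from now on $\zeta=\theta+\mathrm it$. Each $\omega\cdot V$ has a smooth density with compact support, so Fourier inversion yields

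$$\mathsf P_{\rm P}(|V|>x)=\Big\langle\frac1{2\pi}\int_{\mathbb R}\hat\Omega(\zeta)\,\mathcal K(\zeta/T)f_\omega(\zeta)\,dt\Big\rangle.\tag{27}$$

For $y>0$, the function $\Omega_x(x+y)$ is decreasing and at most $2\sqrt{1+x/y}$. Split the integral defining $\hat\Omega$ at $x+1/|\zeta|$ and integrate the second piece by parts. Since $x\le\theta$ and $1\le\theta\le|\zeta|$, this gives

$$|\hat\Omega(\zeta)|\le Ce^{-x\theta}\sqrt{\theta/|\zeta|}\le Ce^{-x\theta}.\tag{28}$$

*The main term.* Let $I_\omega=(2\pi)^{-1}\int\hat\Omega(\zeta)e^{Q_\omega(\zeta)}dt$. The number $w=\kappa_\omega(\zeta^3-x^3)/6$ satisfies

$$|w|\le C\delta\theta^2(1+|t|)^3,\qquad|\operatorname{Re}w|\le C+t^2/4.$$

Also $|\hat\Omega(\zeta)e^{\zeta^2/2}|\le Ce^{-x^2/2-t^2/2}$. Using $|e^w-1-w|\le|w|^2e^{|\operatorname{Re}w|}$, we get

$$I_\omega=e^{\kappa_\omega x^3/6}\Big\{\frac1{2\pi}\int\hat\Omega(\zeta)e^{\zeta^2/2}(1+w)\,dt+O\big(\delta^2\theta^4e^{-x^2/2}\big)\Big\}.$$

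Let $\varphi$ be the standard normal density. We have $\int e^{\zeta y}\varphi(y)dy=e^{\zeta^2/2}$ and $\int e^{\zeta y}(y^3-3y)\varphi(y)dy=\zeta^3e^{\zeta^2/2}$. Invert these transforms and substitute $y^2=x^2+u^2$, for which $\Omega_x(y)dy=2\,du$. This gives

$$I_\omega=e^{-x^2/2+\kappa_\omega x^3/6}\big\{1+\kappa_\omega\ell(x)/6+O(\delta^2\theta^4)\big\},$$

where

$$\ell(x)=\int_{\mathbb R}\big\{(x^2+u^2)^{3/2}-3(x^2+u^2)^{1/2}-x^3\big\}\varphi(u)\,du=O(\theta).$$

The term containing $\ell$ becomes of second order after averaging. Indeed, $\kappa_{-\omega}=-\kappa_\omega$ and $|\sinh y|\le|y|\cosh y$, so

$$\big|\langle\kappa_\omega e^{\kappa_\omega x^3/6}\rangle\big|=\big|\langle\kappa_\omega\sinh(\kappa_\omega x^3/6)\rangle\big|\le C\delta^2\theta^3\Psi(x^2).$$

Hence $\langle I_\omega\rangle=\Phi(x)\{1+O(\delta^2\theta^4)\}$.

*The remainder.* Since $\theta-x\le2$ and $\delta\theta^2\le1$, we have $e^{-x\theta}\langle e^{Q_\omega(\theta)}\rangle\le C\Phi(x)$. By (27) and (28), it remains to show that

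$$\Big\langle\int_{\mathbb R}\sqrt{\theta/|\zeta|}\,\big|\mathcal K(\zeta/T)f_\omega(\zeta)-e^{Q_\omega(\zeta)}\big|\,dt\Big\rangle\le C\mathcal E\,\langle e^{Q_\omega(\theta)}\rangle.\tag{29}$$

We measure each contribution in units of $\langle e^{Q_\omega(\theta)}\rangle\ge1$. By Lemma 10 and (18), the range $|t|\le C_2\Lambda$ contributes $O(\delta^2\Lambda^4+\theta/T)$. Outside this range, the term $e^{Q_\omega(\zeta)}$ contributes $O(\delta^2)$ by (18). For the term $\mathcal Kf_\omega$, put $T_1=1/(\Lambda\delta^2)$ and distinguish three cases.

(A1) $|t|>T_1$. Here we use $|f_\omega(\zeta)|\le f_\omega(\theta)\le Ce^{Q_\omega(\theta)}$. Since $T\le\delta^{-3/2}$ and $T/T_1\le C\delta^{3/8}$, the contribution is at most $CT(T/T_1)^{10}=O(\delta^2)$.

(A2) $C_2\Lambda<|t|\le T_1$ and $\rho(t\omega)\ge\Lambda$. By Lemma 11(c), the contribution is at most $CT_1e^{-c\Lambda^2}=O(\delta^2)$.

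(A3) $C_2\Lambda<|t|\le T_1$ and $\rho(t\omega)<\Lambda$. Lemma 11(a) forces $|t|>c_1/\delta$. We have

$$|f_\omega(\zeta)|\le Ce^{Q_\omega(\theta)}\exp\{-c\rho(t\omega)^2/\theta^2\}.$$

This follows from Lemma 11(c) when $\rho(t\omega)\ge C_1\theta$, and from the bound used in (A1) otherwise.

The function $\omega\mapsto Q_\omega(\theta)$ is $C\delta\theta^3$-Lipschitz, so

$$\max_\omega e^{Q_\omega(\theta)}\le C(1+\delta\theta^3)\langle e^{Q_\omega(\theta)}\rangle.$$

The kernel absorbs this loss. Since $\varepsilon\ge\delta^{3/2}$, we have $|t|/T\ge c_1(\delta\theta^3)^{1/2}$, and therefore

$$(1+\delta\theta^3)|\mathcal K(\zeta/T)|\le C/(1+|t|/T).$$

In the coordinates $\mathbf t=t\omega$, the contribution of (A3) is thus at most

$$C\theta^{1/2}\int_{|\mathbf t|>c_1/\delta,\ \rho(\mathbf t)<\Lambda}\frac{e^{-c\rho(\mathbf t)^2/\theta^2}}{|\mathbf t|^{3/2}(1+|\mathbf t|/T)}\,d\mathbf t .$$

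By Lemma 11(b), the integral of the numerator over $\{|\mathbf t|\le2\lambda,\ \rho<\Lambda\}$ is at most $C\theta^2\delta\lambda(1+\lambda/\sigma)$. Summing over the annuli with inner radii $\lambda=2^jc_1/\delta$, $j\ge0$, bounds the contribution by

$$C\theta^{5/2}\delta\sum_\lambda\frac{\lambda^{-1/2}+\lambda^{1/2}/\sigma}{1+\lambda/T}\le C\theta^{5/2}\Big(\delta^{3/2}+\frac{\delta\sqrt T}{\sigma}\Big)\le C\varepsilon\theta^{5/2}.$$

The last step uses $\delta/\sigma\le C\varepsilon^{3/2}$ and $T\le1/\varepsilon$. This proves (29), hence (26) and Theorem 1. ∎

## 5. Proofs of the remaining results

*Proof of Corollary 2.* We may assume that $\delta$ is small. For $s\le\delta^{-2/3}$ we have $1\le\Psi(s)\le1+C\delta^2s^3$. Theorem 1 then bounds the difference by $C\varepsilon(1+s)^3e^{-s/2}\le C\varepsilon$. For larger $s$, monotonicity shows that both tails are at most $C\exp(-\delta^{-2/3}/2)\le C\varepsilon$. The last assertions follow from (3) and (4). ∎

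*Proof of Corollary 3.* By (4), the right side of (6) is at most $C(\delta^{1/12}+\delta^2s^2)$, which tends to zero. Moreover,

$$1+s^3\langle\kappa_\omega^2\rangle/72\le\Psi(s)\le\cosh(\kappa_*s^{3/2}/6).$$

All norms on cubic forms in two variables are equivalent, so $\langle\kappa_\omega^2\rangle\ge c\kappa_*^2$. Thus $\Psi(s)\to1$ exactly when $\kappa_*s^{3/2}\to0$. ∎

*Proof of Proposition 5.* Here $V_G=2k-4$, $\max_i|\tilde d_i|\asymp1$, $\|B\|=O(1)$ and $\|B\|_F\asymp k$. This gives the assertions on $\delta$ and $\|B\|_F$. Corollary 2 gives the upper bound.

For the lower bound, let $Z=(Z_w,Z_{\rm diff})$, and let $\phi_Z$ be its characteristic function. Lemma 7 with $\theta=0$, together with (10) and (20), shows that $\phi_Z(\mathbf t)\to e^{-|\mathbf t|^2/2}$. Since $R_{\rm diff}$ is an integer with mean zero, $\phi_Z$ has period

$$L=2\pi(\mathsf{Var}_{\rm P}R_{\rm diff})^{1/2}\asymp1/\delta$$

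in $t_2$. As $L=o(\sigma)$, (24) gives $|\phi_Z(\mathbf t)|\le Ce^{-ct_1^2}$ for $|t_1|\le2L$.

The function $\psi(\mathbf t)=\mathsf E_{\rm P}e^{\mathrm i\mathbf t\cdot Z-S/2}$ is the convolution of $\phi_Z$ with the standard bivariate normal density. It has the same period and is bounded by $Ce^{-ct_1^2}$ for $|t_1|\le L$. It converges locally uniformly to $\frac12e^{-|\mathbf t|^2/4}$.

Parametrize the upper and lower halves of the circle $|\mathbf t|=L$ by signed arc length $y$ from $(0,\pm L)$. On each half, $|t_1|\ge2|y|/\pi$. Periodicity and dominated convergence give

$$2\pi L\,\langle\psi(L\omega)\rangle\longrightarrow2\int_{\mathbb R}\tfrac12e^{-y^2/4}dy=2\sqrt\pi .$$

Now $\langle\psi(L\omega)\rangle=\mathsf E_{\rm P}F(\sqrt S)$, where $F(x)=J_0(Lx)e^{-x^2/2}$ and $J_0$ is the Bessel function. Under the $\chi_2^2$ law the same expectation is $\frac12e^{-L^2/4}$. The two expectations therefore differ by at least $c/L$.

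Since $|J_0|\le1$ and $|J_0'(x)|\le Cx^{-1/2}$, the total variation of $F$ on $[0,\infty)$ is at most $C\sqrt L$. Integration by parts shows that the Kolmogorov distance is at least $cL^{-3/2}\asymp\delta^{3/2}$. ∎

*Proof of Corollary 6.* The entries of $A-B$ are $O(K/N)$, and both matrices have absolute row sums $O(K)$. Hence $\|B\|=O(K)$ and $\|B\|_F^2\sim2|G|\asymp NK$. It follows that $\delta=O(\sqrt{K/N})$ and $\delta/\|B\|_F=O(1/N)$. Corollary 2 gives the first assertion.

The same bounds give $\operatorname{tr}B^3=\operatorname{tr}A^3+O(K^3)$, and the negative terms of $\sum_{i<j}B_{ij}^3$ have sum $O(K^3)$. The trace of $A^3$ is six times the number of triangles, and $K^3=o(NK^2)$. By (5), $\kappa_{(1,0)}$ is therefore at least of order $NK^2/(NK)^{3/2}=\sqrt{K/N}$. Thus $\kappa_*\asymp\delta\asymp\sqrt{K/N}$, and Corollary 3 applies. ∎
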